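# Multi-hop Spectrum Access Games: Only Geometric and Power-Law Access Functions Guarantee a Pure Equilibrium on Every Interference Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Payoff-based spectrum access protocols steer secondary users (SUs) to a pure Nash equilibrium (PNE). In a single-hop network a PNE exists under any random access mechanism. We determine the mechanisms for which this guarantee survives spatial reuse. SUs interfere along an undirected graph. The throughput of an SU is the availability of its channel times an access function $p(n)$ of the number of its neighbors on that channel, where $p$ is positive and decreases strictly to zero. We prove that a family of access functions guarantees a PNE for all graphs and all sets of channels if and only if its members are all geometric, $\beta q^n$, or all power laws $\beta(n+a)^{-\alpha}$ with one common exponent. In these two cases, for a fixed number of channels and without payoff ties, retrospective spectrum access with one-step memory, no inertia and a suitable exploration rate plays a PNE with high probability after a polynomial delay. In every other case, deciding whether a PNE exists is NP-complete for suitable fixed channels and bounded degree. In particular, random backoff fails for every finite window of at least two slots, although its infinite-window limit succeeds. If availabilities may differ between SUs, only the geometric functions remain, even on unit disk graphs.**

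## I. Introduction

Iellamo, Chen and Coupechoux [1] proposed the retrospective spectrum access protocol (RSAP), in which an SU occasionally tries a random channel and otherwise returns to the best channel it remembers. Much of its appeal is that it can run on top of any random access MAC mechanism. This rests on a theorem of Milchtaich [2]: when all SUs hear one another, a PNE can be reached by unilateral improvements, however throughput decreases with congestion. Multi-hop networks are left open in [1].

In a multi-hop network an SU contends only with its neighbors, and a PNE need not exist. The first question for any protocol of this kind is therefore which MAC mechanisms guarantee one. Two are known to do so, Aloha and ideal equal sharing [5].

We answer this question completely for the payoffs of [1] on undirected interference graphs, assuming that the success probability is positive and decreases strictly to zero.

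1. A PNE is guaranteed exactly for geometric families and for power-law families with a common exponent (Theorem 1). Every departure from these forms, however small, destroys the guarantee.
2. The same boundary separates fast learning from intractability. For these two kinds of family, a version of RSAP has polynomial delay in tie-free games with a fixed number of channels (Theorem 2). For all other families, deciding existence is NP-complete (Theorem 3).
3. Finite-window random backoff has no guarantee, and neither does a mixture of Aloha and equal sharing (Corollary 1). With SU-specific availabilities only geometric functions survive, even on unit disk graphs (Theorem 4).

The difficulty is necessity. We cannot design the payoffs, because the access functions are given and all SUs agree on the availability of every channel. Our approach is to treat an SU as a relay that is pushed off one channel by $P$ interferers and can then displace $Q$ SUs on another. If a chain of relays amplifies, it can be closed into an oscillator. If none does, the access functions obey a scaling law. This law either forces a power law or makes relays almost lossless. In the latter case, any departure from the geometric form can drive a second oscillator.

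Section II reviews earlier work. Section III defines the game and Section IV the protocol. Section V proves the main results, and Section VI applies them.

## II. Related Work

Congestion games on graphs with linear costs were studied by Bilò *et al.* [6]. For general decreasing payoffs on undirected graphs, Ahmad, Tekin *et al.* [3], [4] showed that improvement paths are finite if there are two channels or if all channels are identical. They also proved existence on trees and cycles, and on regular bipartite graphs when payoffs are not user-specific. A game with five players, three channels and no PNE appears in [4]. Its payoffs are designed for the purpose, so it does not tell whether a given MAC mechanism is safe.

The closest work is by Chen and Huang [5]. They give potentials on all undirected graphs for Aloha and for equal or weighted sharing. For random backoff with a finite window, they obtain a PNE on trees, on complete, complete bipartite and regular bipartite graphs, and for identical channels. General graphs with unequal channels are covered only in the infinite-window limit. The potential behind our sufficiency proof is of the same type as in [5], [6]. Our contribution is the converse and the resulting dichotomy.

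The notion of a consistent family comes from Harks and Klimm [7], who characterized the cost functions that guarantee a PNE in weighted congestion games. Harks, Klimm and Matuschke [8] did the same for resource graph games. Those theorems allow strategies that are sets of resources, whose costs add up. Here an SU picks a single channel and only the order of its payoffs matters, so different constructions are needed.

The preference pattern of our unit relay extends that of the "type 3" players of Ackermann and Röglin [9]. Our rings, in which some vertex can always move, resemble Dijkstra's self-stabilizing ring [10]. Lemma 2 ends with a standard argument on regular variation [12]. Reducing rare exploration to a better-reply process is the approach of [1], [11].

## III. System Model and Game Formulation

A set $\mathcal N$ of $N$ SUs shares a set $\mathcal C$ of $C$ channels. Channel $c$ is free of primary traffic with probability $\mu_c\in(0,1]$, its *availability*. Interference is described by a finite simple undirected graph $(\mathcal N,\mathcal E)$ with degrees at most $\Delta$, where $\Delta\ge1$. In a profile $\mathbf s\in\mathcal C^{\mathcal N}$, let $n_{j,c}(\mathbf s)$ be the number of neighbors of SU $j$ on channel $c$.

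**Definition 1** (Access function). *An access function is a strictly decreasing map $p:\{0,1,\dots\}\to(0,1]$ with $p(n)\to0$.*

The value $p(n)$ is the success probability against $n$ contenders. The limit condition holds for any collision channel, since then $(n+1)p(n)\le1$.

**Definition 2** (Multi-hop spectrum access game). *Let $\mathcal P$ be a nonempty family of access functions. A $\mathcal P$-game consists of a graph, channels with their availabilities, and a function $p_j\in\mathcal P$ for each SU. Every SU may use every channel, and*
$$U_j(\mathbf s)=\mu_{s_j}\,p_j\big(n_{j,s_j}(\mathbf s)\big).$$

On a complete graph this is the game of [1], where the argument of $p_j$ also counts $j$ itself.

An *improvement* is a change of channel by one SU that strictly raises its payoff. A *PNE* is a profile that admits no improvement. A game is *tie-free* if $\mu_cp_j(n)\ne\mu_dp_j(n')$ for all $j$, all $c\ne d$ and all $n,n'\le\Delta$.

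**Definition 3** (Families). *The family $\mathcal P$ is*

- ***consistent** if every $\mathcal P$-game has a PNE;*
- ***geometric** if each member has the form $\beta q^n$, where $\beta>0$ and $q\in(0,1)$ may depend on the member;*
- ***power-law** if there is one $\alpha>0$ such that each member has the form $\beta(n+a)^{-\alpha}$, where $\beta,a>0$ may depend on the member.*

Slotted Aloha with a fixed transmission probability is geometric. Equal sharing, $p(n)=1/(n+1)$, is a power law.

## IV. Retrospective Spectrum Access Protocol

We use RSAP with one-step memory, no inertia and a constant exploration rate $\epsilon$. As in [1], each SU observes its own payoff exactly. At iteration $t+1$, each SU $j$ independently does the following.

- With probability $\epsilon$, it *explores* by drawing a uniformly random channel.
- Otherwise, it returns to $s_j(t-1)$ if $U_j(t-1)>U_j(t)$, and keeps $s_j(t)$ if not.

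**Remark.** We exclude inertia deliberately. With inertia, an SU that explores a worse channel may stay there until the better payoff has left its memory, so a single exploration can undo a PNE. We do not rely on the convergence theorem of [1].

## V. Equilibrium and Convergence Analysis

Write $b_c=-\log\mu_c$ and $\phi=-\log p$. An SU then minimizes the *cost* $b_c+\phi(n)$. Each $\phi$ is strictly increasing and unbounded, and it is affine exactly when $p$ is geometric. We write $\phi\in\mathcal P$ for $e^{-\phi}\in\mathcal P$. Adding a constant to all $b_c$ changes no preference, so we allow arbitrary real values $b_c$.

### A. Blueprints and Relays

We design our networks in a richer model and then remove its extra features.

**Definition 4** (Blueprint). *A blueprint consists of channels with values $b_c$ and a finite graph. Each vertex $v$ has a function $\phi_v\in\mathcal P$, an integer weight $m_v\ge1$, a nonempty list of channels, and an integer offset $o_{v,c}\ge0$ for each listed channel.*

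*A profile assigns a listed channel to every vertex. The load of $v$ on $c$ is the total weight of its neighbors on $c$. Its cost there is $b_c+\phi_v(o_{v,c}+\text{load})$. A profile is stable if no vertex has a strictly cheaper listed channel.*

A *group* is a set of pairwise nonadjacent SUs with the same neighbors and the same access function. In a PNE of a tie-free game, all members of a group use the same channel, since they have the same unique best response. To *join* two sets of SUs is to add all edges between them.

**Lemma 1** (Realization). *If a blueprint has no stable profile, then some $\mathcal P$-game has no PNE. This game has the same number of channels, has rational availabilities, and uses only functions that occur in the blueprint.*

*Proof:* Let $B=1+\max_cb_c-\min_cb_c$. Say that $y$ *dwarfs* $x$ if $\phi_v(y)>\phi_v(x)+B$ for all $v$. Choose $M_1$ dwarfing $\max o_{v,c}+\sum_vm_v$.

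Create pairwise joined *anchor* groups $Z_1,\dots,Z_C$, each of size $M_2$. For every bijection $\pi:\mathcal C\to\{1,\dots,C\}$, add a separate copy of the blueprint as follows.

- Vertex $v$ becomes a group of $m_v$ SUs with function $\phi_v$. Groups of adjacent vertices are joined.
- For every $v$ and every $c\in\mathcal C$, a *filler* group $F_{v,c}$ is joined to the group of $v$ and to all anchors except $Z_{\pi(c)}$. Its size is $o_{v,c}$ if $c$ is on the list of $v$, and $M_1$ otherwise.

Anchors and fillers use any function of the blueprint. Choose $M_2$ dwarfing the number of non-anchor SUs.

The absence of a stable profile is expressed by finitely many strict inequalities. We can therefore shift and slightly perturb the $b_c$ so that it persists, their differences stay below $B$, the $\mu_c$ are rational numbers in $(0,1]$, and the game is tie-free.

Suppose that the game has a PNE. The anchors use distinct channels, since otherwise an SU in an anchor that shares its channel would move to a channel without anchors. Hence there is a $\pi$ such that $Z_{\pi(c)}$ is on $c$ for every $c$.

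Consider the copy for this $\pi$. Each filler $F_{v,c}$ faces an anchor on every channel except $c$, so it uses $c$. The group of $v$ then avoids its unlisted channels, and its costs on the listed ones are exactly those of the blueprint. This gives a stable profile, a contradiction. ■

**Definition 5** (Relay). *For integers $P,Q\ge1$ and a real $\delta$, the triple $(P,Q,\delta)$ is a relay if there are $\phi\in\mathcal P$ and integers $k,l\ge0$ with*
$$\phi(k)-\phi(l)<\delta<\phi(k+P)-\phi(l+Q).\tag{1}$$

A vertex implements this relay if it has function $\phi$ and two listed channels: a *home* $c$ with offset $k$ and an *away* channel $d$ with offset $l$, where $b_d-b_c=\delta$. In a stable profile it obeys two rules.

- **(R0)** If its home load is $0$, it is at home.
- **(R1)** If its home load is at least $P$ and its away load is at most $Q$, it is away.

For any $\phi$, $Q$ and $\delta$, some $P$ gives a relay: take $k=0$, then $l$ large, then $P$ large.

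Let $\gamma_n=\phi(n+1)-\phi(n)$. If $\phi$ is not affine, there are $k,l$ with $\gamma_k>\gamma_l$. Any $\delta_0$ slightly below $\phi(k+1)-\phi(l+1)$ then satisfies
$$\phi(k)<\delta_0+\phi(l)<\delta_0+\phi(l+1)<\phi(k+1)<\delta_0+\phi(l+2).\tag{2}$$
We call a vertex with these parameters a *unit relay*. It implements $(1,1,\delta_0)$ and obeys one more rule.

- **(R2)** If its home load is at most $1$ and its away load is at least $2$, it is at home.

### B. Necessary Conditions

**Definition 6** (Passive family). *$\mathcal P$ is passive if $QQ'\le PP'$ whenever $(P,Q,\delta)$ and $(P',Q',-\delta)$ are relays.*

**Proposition 1.** *If $\mathcal P$ is not passive, some blueprint with four channels and at most two functions has no stable profile.*

*Proof:* Take relays $(P,Q,\delta)$ and $(P',Q',-\delta)$ with $g=QQ'/(PP')>1$. Using the function of the first, also take a relay $(P'',P,-\delta)$. The channels are the residues modulo 4, with $b_0=b_2=0$ and $b_1=b_3=\delta$.

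Let $(P_i,Q_i)$ equal $(P,Q)$ for even $i$ and $(P',Q')$ for odd $i$. Define $K_{i+1}=\lfloor K_iQ_i/P_{i+1}\rfloor$. Then $K_{i+2}\ge gK_i-\kappa$ for a constant $\kappa$ that does not depend on $K_0$. For large $K_0$, all $K_i$ are therefore at least $\max(P,P')$, and $K_i\to\infty$.

Choose $\ell\equiv3\pmod 4$ with $K_{\ell-1}\ge(K_0+2)P''$. Redefine $K_\ell=K_0+2$ and $(P_\ell,Q_\ell)=(P'',P)$. For all $i<\ell$ we now have
$$P_{i+1}\le K_i,\qquad K_{i+1}P_{i+1}\le K_iQ_i.\tag{3}$$

For $0\le i\le\ell$, layer $i$ consists of $K_i$ vertices of weight 1. They have home $i$ and away channel $i+1$, and implement $(P_i,Q_i,(-1)^i\delta)$. Give each vertex of layer $i+1$ exactly $P_{i+1}$ neighbors in layer $i$, assigned in round-robin order. By (3), these neighbors are distinct, and each vertex of layer $i$ has at most $Q_i$ neighbors in layer $i+1$.

Add a vertex $z$ of weight $P$, adjacent to all of layers $0$ and $\ell$. Its list is $\{0,2\}$, with respective offsets $0$ and $K_0+1$. Its load on channel 2 is always zero, and every vertex of layer $i$ always has away load at most $Q_i$.

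Consider a stable profile. If $z$ is on channel 0, then (R1) shows layer by layer that all relays are away. The load of $z$ on channel 0 is then $K_0+2$, so it prefers channel 2. If $z$ is on channel 2, then (R0) shows that all relays are at home. The load of $z$ on channel 0 is then $K_0$, so it prefers channel 0. Both cases contradict stability. ■

Let $\psi_\phi(y)$ be the number of integers $n\ge0$ with $\phi(n)\le y$.

**Lemma 2** (Rate of a passive family). *If $\mathcal P$ is passive, there is a number $\lambda\ge0$, its rate, such that for all $\phi\in\mathcal P$ and all real $\delta$,*
$$\lim_{y\to\infty}\frac{\psi_\phi(y-\delta)}{\psi_\phi(y)}=e^{-\lambda\delta}.\tag{4}$$
*Moreover, with $F=e^{\lambda\phi}$, for all $0\le k<k'$ and $0\le l<l'$,*
$$\phi(k')-\phi(k)>\phi(l')-\phi(l)\ \Longrightarrow\ \frac{k'-k}{F(k')}\ge\frac{l'-l}{F(l')}.\tag{5}$$

*Proof:* Let $R(\delta)>0$ be the supremum of $Q/P$ over all relays $(P,Q,\delta)$. Passivity gives $R(\delta)R(-\delta)\le1$, so $R$ is finite.

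Fix $\phi$ and $\delta$, write $\psi=\psi_\phi$, and choose $l$ with $\phi(0)-\phi(l)<\delta$. For large $y$, set $P=\psi(y)$ and $Q=\psi(y-\delta)-1-l$. Then $\phi(P)>y$ and $\phi(l+Q)\le y-\delta$, so (1) holds with $k=0$. Hence
$$\limsup_{y\to\infty}\psi(y-\delta)/\psi(y)\le R(\delta).$$
The same bound for $-\delta$ shows that the lower limit is at least $1/R(-\delta)\ge R(\delta)$. So the limit exists and equals $R(\delta)$, whatever $\phi$ is.

As a limit of these ratios, $R$ is nonincreasing and satisfies $R(\delta+\delta')=R(\delta)R(\delta')$. Thus $R(\delta)=e^{-\lambda\delta}$ with $\lambda\ge0$, which proves (4).

Under the hypothesis of (5), $(k'-k,\,l'-l,\,\delta)$ is a relay for all $\delta$ slightly below $\phi(k')-\phi(l')$. Hence $(l'-l)/(k'-k)\le e^{-\lambda\delta}$. Letting $\delta$ increase to $\phi(k')-\phi(l')$ proves (5). ■

**Proposition 2.** *A passive family with rate $\lambda>0$ is power-law with $\alpha=1/\lambda$.*

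*Proof:* Fix $\phi\in\mathcal P$ and $n\ge1$, and put $\gamma=\phi(n)-\phi(0)$. We use (5) to compare the pair $(0,n)$ with pairs $(k,K)$, where $K\to\infty$. Note that $\psi_\phi(\phi(K))=K+1$.

For $x>\gamma$, take $k=\psi_\phi(\phi(K)-x)-1$. Then $\phi(K)-\phi(k)>\gamma$, and $k/K\to e^{-\lambda x}$ by (4). So (5) gives
$$(1-e^{-\lambda x})\liminf_K\frac K{F(K)}\ge\frac n{F(n)}.$$

For $0<x<\gamma$, take $k=\psi_\phi(\phi(K)-x)$. Then $\phi(K)-\phi(k)<\gamma$ and $k/K\to e^{-\lambda x}<1$. So (5), with the two pairs exchanged, gives
$$(1-e^{-\lambda x})\limsup_K\frac K{F(K)}\le\frac n{F(n)}.$$

Let $x\to\gamma$ and use $e^{-\lambda\gamma}=F(0)/F(n)$. We obtain
$$\lim_K\frac K{F(K)}=\frac n{F(n)-F(0)}.$$
The left side does not depend on $n$. Hence $F$ is affine with positive slope and positive intercept, and $p=F^{-1/\lambda}$ has the required form. ■

At rate zero, (5) only says that a longer interval has at least as large an increment. This allows small perturbations of an affine function, and excluding them takes a second construction.

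**Proposition 3.** *Let $\mathcal P$ be passive with rate $0$, and let $\phi\in\mathcal P$ be non-affine. Then some blueprint that uses only $\phi$ has no stable profile.*

*Proof:* *Step 1: almost lossless relays.* We claim that $(Q+3,Q,\delta)$ is a relay, with function $\phi$, for all $Q\ge1$ and all $\delta$. Choose $l$ with $\delta+\phi(l)>\phi(0)$, and then $k$ with $\phi(k)<\delta+\phi(l)\le\phi(k+1)$. By (5) with $F\equiv1$,
$$\phi(l+Q)-\phi(l)\le\phi(k+Q+2)-\phi(k+1).$$
Hence $\delta+\phi(l+Q)\le\phi(k+Q+2)<\phi(k+Q+3)$, which proves the claim.

*Step 2: the hub.* From now on let $k,l,\delta_0$ be as in (2). Choose an integer $\nu\ge1$ with $\nu\gamma_k>(\nu+1)\gamma_l$. Put $r=2\nu+1$ and $h=12r$. The *hub* is a vertex of weight $h$ whose list consists of $r$ channels $c_i$, $i\in\mathbb Z_r$.

Call $\nu$ of the indices *inputs* and the other $\nu+1$ *outputs*. The hub has offset $k$ on inputs and $l$ on outputs. Define
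$$\big(f_i^0,f_i^1\big)=\begin{cases}\big(b_{c_i}+\phi(k),\ b_{c_i}+\phi(k+1)\big)&\text{for an input},\\ \big(b_{c_i}+\phi(l+1),\ b_{c_i}+\phi(l)\big)&\text{for an output}.\end{cases}$$
The sum $\sum_i(f_i^1-f_i^0)$ equals $\zeta=\nu\gamma_k-(\nu+1)\gamma_l>0$. We can therefore choose the values $b_{c_i}$ so that
$$f_{i+1}^0=f_i^1-\zeta/r\qquad\text{for all }i\in\mathbb Z_r.\tag{6}$$

*Step 3: the ring.* Form a cycle of $8r$ vertices by concatenating, for $i\in\mathbb Z_r$, the sections
$$O_i,\ \bullet,\ S_{i-1},\ \bullet,\ X_i,\ u_i,\ Y_i,\ \bullet\,.$$
Vertices with capital letters are *heavy* and are unit relays. The others are *light* and have weight 1. The hub is adjacent to all $O_i$, $S_i$ and $u_i$, and to no other vertex.

Each ring edge carries a channel. This is the away channel of its first endpoint and the home of its second. We assign $c_i$ as

- the home of $O_i$;
- the away channel of $S_i$;
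- the away channel of $u_i$ if $i$ is an input, and the home of $u_i$ if $i$ is an output.

Every other ring edge gets a new channel of its own. Any three consecutive edges then carry distinct channels, so ring neighbors share exactly one listed channel.

Each ring edge has exactly one heavy endpoint, and each heavy vertex lists at most one of the $c_i$. We can thus choose the values of the new channels so that $b_{\rm away}-b_{\rm home}=\delta_0$ at every heavy vertex.

For a light vertex, let $m^-$ and $m^+$ be the weights of its predecessor and successor. We impose the following.

| Light vertex | Weights | Relay parameters $(P,Q)$ |
|---|---|---|
| $\bullet$ | $m^+=m^--3$ | $(m^-,\ m^+)$ |
| $u_i$, output | $m^+=m^-+h-3$ | $(m^-+h,\ m^+)$ |
| $u_i$, input | $m^+=m^--h-3$ | $(m^-,\ m^++h)$ |

Around the ring the weight changes by $(\nu+1)h-\nu h-3\cdot4r=0$, so positive integer weights with these differences exist. In each row $P=Q+3$. By Step 1, the required relays exist whatever the values of their channels.

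*Step 4: no profile is stable.* Suppose that a stable profile has the hub on $c_i$. The hub then affects only $O_i$, $S_i$ and $u_i$. The relay rules give these facts.

- $O_i$ is away, by (R1), and $S_i$ is at home, by (R2).
- $u_i$ is away if its predecessor is away.
- $u_{i+1}$ is at home if its predecessor is at home.
- Every ring vertex other than $O_i$, $S_i$ and the $u_j$ is away exactly when its predecessor is.

Following the ring from $O_i$, we find that $u_i$ and $O_{i+1}$ are away. Following it from $S_i$, we find that $u_{i+1}$ and $S_{i+1}$ are at home. The second walk passes through $O_{i+2}$, which differs from $O_i$ because $r\ge3$.

Thus none of $O_i,O_{i+1},S_i,S_{i+1}$ is on a channel of the hub. Since $u_i$ is away, the hub pays $f_i^1$. Since $u_{i+1}$ is at home, it would pay $f_{i+1}^0$ on $c_{i+1}$. By (6) this is strictly less, a contradiction. ■

### C. Main Results

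**Proposition 4.** *If $\mathcal P$ is geometric or power-law, every sequence of improvements in a $\mathcal P$-game has length at most*
$$\Lambda=CN+2C^2D|\mathcal E|,$$
*where $D=1$ in the geometric case and $D=(C\Delta)^C$ in the power-law case.*

*Proof:* SU $j$ ranks the pairs $(c,n)$ by increasing $w_cn+\theta_{j,c}$. In the geometric case, $w_c=1$ and $\theta_{j,c}=\log\mu_c/\log q_j$. In the power-law case, $w_c=\mu_c^{-1/\alpha}$ and $\theta_{j,c}=w_ca_j$.

Let $\Phi_w(\mathbf s)=\sum_cw_ce_c(\mathbf s)$, where $e_c$ counts the edges with both ends on $c$. A move from $(c,n)$ to $(d,n')$ changes $\Phi_w$ by $w_dn'-w_cn$.

Fix a finite sequence of improvements. The moves of each SU form a walk on $\mathcal C$. Split this walk into simple cycles and at most $C-1$ leftover moves. The moves of one cycle change $\Phi_w$ by $w\cdot g$ in total, where $g\in\mathbb Z^C$ and $|g_c|\le\Delta$. The terms $\theta_{j,c}$ cancel around the cycle, so $w\cdot g<0$.

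Consider the system $w'_c\ge1$ for all $c$, and $w'\cdot g\le-1$ for all these $g$. In the geometric case, $w'=w$ solves it. In the power-law case a multiple of $w$ solves it, and by Cramer's rule a vertex of the solution set has entries at most $C!\,\Delta^C$. So in both cases there is a solution with entries at most $D$.

For this solution, $0\le\Phi_{w'}\le D|\mathcal E|$. The leftover moves raise $\Phi_{w'}$ by at most $2(C-1)D|\mathcal E|$ in total, and each cycle lowers it by at least 1. There are therefore at most $2CD|\mathcal E|$ cycles, each with at most $C$ moves. ■

**Theorem 1** (Characterization). *For a family $\mathcal P$ of access functions, the following are equivalent:*

*(a) $\mathcal P$ is consistent;*

*(b) in every $\mathcal P$-game, every sequence of improvements is finite;*

*(c) $\mathcal P$ is geometric or power-law.*

*If they fail, some $\mathcal P$-game with rational availabilities and at most two distinct access functions has no PNE.*

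*Proof:* Proposition 4 shows that (c) implies (b), and (b) clearly implies (a).

Suppose that (c) fails. If $\mathcal P$ is not passive, apply Proposition 1. If it is passive, its rate is $0$ by Proposition 2, and it has a non-affine member, so Proposition 3 applies. In both cases Lemma 1 gives the required game. ■

**Theorem 2** (Delay of RSAP). *Consider a tie-free $\mathcal P$-game, where $\mathcal P$ is geometric or power-law. Let $0<\eta<1$ and $0<\epsilon\le\eta^2/(24N^2C\Lambda)$. Under the protocol of Section IV, from any initial state, $\mathbf s(t)$ is a PNE with probability at least $1-\eta$ for each*
$$t\ge N+2+\left\lceil\frac{2C\Lambda}{\eta\epsilon}\right\rceil.$$

With the largest permitted $\epsilon$, this delay is polynomial in $N$ and $1/\eta$ for fixed $C$. In the geometric case it is also polynomial in $C$.

*Proof:* Let $\tau=\lceil2C\Lambda/(\eta\epsilon)\rceil$ and $t_0=t-\tau$. Let $A$ be the event that nobody explores at iterations $t_0-N,\dots,t_0$ or at $t$, and that any two explorations in $(t_0,t]$ are at least three iterations apart. A union bound gives
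$$\Pr(A^c)\le(N+2)N\epsilon+3\tau N^2\epsilon^2\le3N^2\epsilon(1+\tau\epsilon)\le\eta/2.$$

Let $T_u$ be the set of SUs with $s_j(u)\ne s_j(u-1)$. Without exploration, $T_{u+1}\subseteq T_u$. If equality holds, then $\mathbf s(u+1)=\mathbf s(u-1)$. Every mover has then just gained, so $T_{u+2}=\emptyset$. It follows that $T_{t_0}=\emptyset$ on $A$, that is, the system is at rest.

Suppose that one SU explores from rest. All others remember only their current channel and stay. The explorer keeps a better channel and abandons a worse one at the next iteration. Two iterations after the exploration, the system is again at rest.

Define a reference process that starts at $\mathbf s(t_0)$, reads the exploration draws in order, and applies only those that are improvements. On $A$, it equals $\mathbf s(t)$ at time $t$. Outside a PNE, it moves in each iteration with conditional probability at least $\epsilon/C$. By Proposition 4, its expected time to a PNE is at most $C\Lambda/\epsilon$. By Markov's inequality, it has not reached one by time $t$ with probability at most $\eta/2$. ■

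**Theorem 3** (Hardness). *Suppose that $\mathcal P$ is neither geometric nor power-law. Then one can fix channels with rational availabilities, a degree bound, and at most two members of $\mathcal P$, so that deciding whether a game with these data has a PNE is NP-complete.*

*Proof:* With these data fixed, all payoff comparisons come from one finite table, so the problem is in NP. We reduce from 3-colorability of graphs of maximum degree 4, which is NP-complete [13].

Let $\mathcal G_0$ be the game without a PNE from Theorem 1, and let $N_0$ be its number of SUs. Add three *premium* channels of availability $1/2$. Scale down the old availabilities by a common factor, and then choose $M$, so that for each of the at most two functions:

1. a premium channel with at most $4N_0$ interferers is better than an empty old channel;
2. any channel with at most $4N_0$ interferers is better than any channel with at least $M$.

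Perturb the availabilities slightly, keeping them rational, to remove ties up to degree $3M+4N_0$. Properties 1 and 2 persist, and $\mathcal G_0$ still has no PNE on the old channels.

Take a graph $\Gamma$ of maximum degree 4 and orient its edges arbitrarily. For each vertex $x$, create three pairwise joined groups $x^0,x^1,x^2$ of size $M$, using a function of $\mathcal G_0$. For each edge $(x,y)$, create a copy of $\mathcal G_0$ and join it to $x^1$, $x^2$ and $y^0$.

Suppose that this game has a PNE. Each group $x^i$ has a premium channel that the other two groups of $x$ do not use, with at most $4N_0$ interferers there. Hence $x^0,x^1,x^2$ occupy the three premium channels. Color $x$ by the channel of $x^0$.

If the ends of an edge $(x,y)$ had the same color, then $x^1,x^2,y^0$ would put $M$ interferers on every premium channel of the corresponding copy. Its SUs would use the old channels and form a PNE of $\mathcal G_0$, which is impossible. So the coloring is proper.

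Conversely, take a proper coloring. Put $x^0$ on the color of $x$, and put $x^1,x^2$ on the other two premium channels. Put the whole copy for $(x,y)$ on the color of $x$. Every SU then has at most $4N_0$ interferers on its own premium channel and at least $M$ on each of the other two. This profile is a PNE. ■

## VI. Application to Access Mechanisms

Under random backoff with a window of $W\ge2$ slots, an SU succeeds when its counter is strictly the smallest. The access function is [5]
$$p_W(n)=\frac1W\sum_{i=0}^{W-1}\Big(\frac iW\Big)^n,\qquad\text{with }0^0=1.$$
As $W\to\infty$ it tends to $1/(n+1)$, which is consistent.

**Corollary 1.** *(a) For every finite $W\ge2$, some game in which all SUs use $p_W$ has no PNE. For $W\ge3$, four channels suffice.*

*(b) For every geometric access function $p$, some four-channel game in which each SU uses either $p$ or $1/(n+1)$ has no PNE.*

*Proof:* (a) We have $p_W(0)=1$ and $p_W(n)\sim W^{-1}(1-1/W)^n$. So $p_W$ is neither geometric nor a power law, and Theorem 1 applies.

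If $\{p_W\}$ were passive, its rate would be $0$ by (4). For $W\ge3$, however,
$$\frac{p_W(0)}{p_W(1)}=\frac{2W}{W-1}>\Big(\frac W{W-1}\Big)^2=\lim_{l\to\infty}\frac{p_W(l)}{p_W(l+2)},$$
which contradicts (5). Proposition 1 and Lemma 1 then give a four-channel game.

(b) Equation (4) would require $\lambda=0$ for $p$ and $\lambda=1$ for $1/(n+1)$. The pair is therefore not passive, and we conclude in the same way. ■

In a large network, primary activity and fading vary from place to place. This is modeled by *SU-specific availabilities* $\mu_{j,c}\in(0,1]$. In this model the obstruction already appears in *unit disk graphs*, where SUs are points of the plane and interfere when their distance is at most 1.

**Theorem 4** (SU-specific availabilities). *Allow arbitrary SU-specific availabilities. If $\mathcal P$ is geometric, every $\mathcal P$-game has a PNE. If an access function $p$ is not geometric, some game on a unit disk graph in which all SUs use $p$ has no PNE.*

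*Proof:* In the geometric case, the proof of Proposition 4 applies with $\theta_{j,c}=\log\mu_{j,c}/\log q_j$.

Now let $p$ be non-geometric. We can enforce lists by making the other channels sufficiently poor for the SU concerned. We can enforce offsets by adding *pinned* neighbors, whose list is a single channel. By (2), any SU can then be made a unit relay between any two channels. Only edges between SUs with a common listed channel matter.

Form a ring of unit relays in the order
$$x,x^+,\dots,w^-,w,\dots,y_1,y_1^+,\dots,y_2,y_2^+,\dots,v^-,v,\dots$$
Superscripts denote predecessors and successors. As before, each ring edge carries the away channel of its first endpoint, which is the home of its second. The edges $v^-v$ and $w^-w$ carry one channel $c$. The edges $xx^+$, $y_1y_1^+$ and $y_2y_2^+$ carry one channel $d$. Every other ring edge has its own channel.

Place the SUs as follows.

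- Put $v^-,v,w,w^-$ at $(0,5),(1,5),(2,5),(3,5)$. Put the pinned SUs of each on channel $c$ one unit above it.
- Put $y_1^+,y_1,x,y_2,y_2^+$ at $(-2,0),\dots,(2,0)$. Put the pinned SUs of each on channel $d$ one unit below it.
- Put $x^+$ at $(0,1)$, and its pinned SUs on channel $d$ at $(0,2)$.
- Complete the ring with steps of length in $(0,1]$. For an edge with its own channel, put the pinned SUs of each endpoint at distance 1 from it, on the side opposite the other endpoint.

Shrinking the picture slightly leaves room to separate coincident points. Each pinned SU affects only its intended relay. Apart from the ring edges, the only relevant edges between relays are $vw$ on channel $c$, and $xy_1$ and $xy_2$ on channel $d$.

In a PNE, let $\sigma(u)=1$ if $u$ is away and $\sigma(u)=0$ otherwise. Rules (R0)–(R2) give these facts.

- $\sigma(v)=1$ exactly when $\sigma(v^-)=1$ or $\sigma(w)=0$. The same holds with $v$ and $w$ exchanged.
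- $\sigma(y_i)\le\sigma(y_i^-)$, with equality if $\sigma(x)=0$.
- $\sigma(x)\le\sigma(x^-)$, with equality if $\sigma(y_1)=\sigma(y_2)=0$. If $\sigma(y_1)=\sigma(y_2)=1$, then $\sigma(x)=0$.
- Every other relay copies its predecessor.

Suppose that $\sigma(x)=1$. Going forward gives $\sigma(w)=1$, and going backward gives $\sigma(v)=1$. Hence $\sigma(v^-)=1$, and going further back gives $\sigma(y_2)=\sigma(y_1)=1$. This forces $\sigma(x)=0$.

Suppose that $\sigma(x)=0$. Then $\sigma(v^-)=\sigma(y_2)=\sigma(y_1)=\sigma(w)$, so $\sigma(v)=1$. Since $\sigma(w^-)=0$, we get $\sigma(w)=0$, and hence $\sigma(y_1)=\sigma(y_2)=0$. This forces $\sigma(x)=\sigma(x^-)=\sigma(v)=1$.

Both cases are contradictory, so there is no PNE. ■

## VII. Conclusion

The independence from the MAC mechanism that holds in single-hop spectrum access does not extend to multi-hop networks. Among positive access functions that decrease strictly to zero, exactly the geometric families and the power-law families with a common exponent guarantee a PNE on every undirected interference graph. For these, RSAP with one-step memory and no inertia has polynomial delay in tie-free games with a fixed number of channels. For all others, deciding existence is NP-complete.

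Two questions remain open. Our counterexamples with common availabilities contain large complete multipartite subgraphs, and we do not know whether Theorem 1 holds when only unit disk graphs are allowed. We also do not know whether the delay for power laws can be made polynomial in the number of channels.

## References

[1] S. Iellamo, L. Chen, and M. Coupechoux. Retrospective Spectrum Access Protocol: A Payoff-based Learning Algorithm for Cognitive Radio Networks. In *Proc. IEEE ICC*, 2014.

[2] I. Milchtaich. Congestion Games with Player-Specific Payoff Functions. *Games and Economic Behavior*, 13(1):111–124, 1996.

[3] S. Ahmad, C. Tekin, M. Liu, R. Southwell, and J. Huang. Spectrum Sharing as Spatial Congestion Games. arXiv:1011.5384, 2010.

[4] C. Tekin, M. Liu, R. Southwell, J. Huang, and S. H. A. Ahmad. Atomic Congestion Games on Graphs and Their Applications in Networking. *IEEE/ACM Transactions on Networking*, 20(5), 2012.

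[5] X. Chen and J. Huang. Spatial Spectrum Access Game. arXiv:1405.3860, 2014.

[6] V. Bilò, A. Fanelli, M. Flammini, and L. Moscardelli. Graphical Congestion Games. *Algorithmica*, 61(2), 2011.

[7] T. Harks and M. Klimm. On the Existence of Pure Nash Equilibria in Weighted Congestion Games. *Mathematics of Operations Research*, 37(3):419–436, 2012.

[8] T. Harks, M. Klimm, and J. Matuschke. Pure Nash Equilibria in Resource Graph Games. *Journal of Artificial Intelligence Research*, 72:185–213, 2021.

[9] H. Ackermann and H. Röglin. On the Convergence Time of the Best Response Dynamics in Player-specific Congestion Games. arXiv:0805.1130, 2008.

[10] E. W. Dijkstra. Self-stabilizing Systems in Spite of Distributed Control. *Communications of the ACM*, 17(11):643–644, 1974.

[11] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma. Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games. *SIAM Journal on Control and Optimization*, 48(1):373–396, 2009.

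[12] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some Simplified NP-Complete Graph Problems. *Theoretical Computer Science*, 1(3):237–267, 1976.
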